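\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SP}{\succeq_{SP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathbb K}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}

\title{Largest Paretian, Quasi-Independent Social Welfare Relations on Real Finite-Valued Worlds Are Incomplete for Every Invariance Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Goodman and Lederman show that, on finite-valued real distributions over a countably infinite population, there is a largest social welfare relation satisfying Strong Pareto, Permutation Invariance, and Quasi-Independence. We ask how much more decisive a largest relation can be when invariance is required only for a subgroup of permutations. Some subgroups give more comparisons. But for \emph{every} subgroup, the largest relation, if it exists, leaves two zero--one distributions incomparable and fails to rank periodic streams by their averages. For groups closed under finite patching, incompleteness persists when welfare levels lie in any subfield of the reals other than the rationals. Over the rationals, if a selective ultrafilter exists, one such group has a complete largest relation.
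\end{abstract}

\section{Introduction}

When the population is infinite, a Strongly Paretian ranking cannot be indifferent between every distribution and all its rearrangements (\citet{vl}). The literature has weakened this demand for impartiality in two ways. One is to require indifference only for a restricted group of permutations (\citet{mb}, \citet{lauwers}). The other is to keep all permutations, but to require only that a comparison survive when the same permutation is applied to both of its terms (\citet{adb}). The second requirement is Permutation Invariance.

\citet{gl} use Permutation Invariance to give an unusually strong defense of a utilitarian social welfare relation (SWR), the Sum Preorder. On distributions with finitely many values, it is the \emph{largest} SWR satisfying Strong Pareto, Permutation Invariance, and a mixture axiom, Quasi-Independence. Every weak comparison that these axioms permit is one that it makes. Yet it makes few comparisons. If infinitely many people lose, however slightly, no gains to the others make up for it.

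Their theorem invites two questions.

First, are all permutations needed? If individuals belong to generations or have locations, a planner may accept invariance only under the permutations that respect some of this structure.

Second, could fewer permutations give a better theorem? A weaker invariance axiom permits more comparisons, and for many groups it is consistent with completeness. So one might hope for a group small enough to permit every pair of distributions to be ranked, and large enough to determine how. More modestly, one might hope to characterize some extension of the overtaking criterion as a largest relation.

Our main result (Theorem \ref{main}) rules out both possibilities. We keep the domain and the other two axioms of \citet{gl}, and allow an arbitrary group of permutations. If there is a largest relation, it leaves two zero--one distributions incomparable, and it fails to rank some periodic stream with positive average above the zero stream. Moreover, the group must produce a Banach--Tarski paradox inside every infinite subpopulation.

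Some improvement is possible: we give a group whose largest relation properly extends the Sum Preorder (Proposition \ref{example}). For groups closed under patching together finitely many permutations, we show that this example is typical of what can be described explicitly. A Borel largest relation for such a group is given by a simple formula, and it agrees with the Sum Preorder on an infinite part of every infinite subpopulation (Theorem \ref{patch}). For these groups we also answer the first question exactly (Proposition \ref{sumcrit}).

The obstruction to completeness is arithmetical. If welfare levels and mixing weights are rational, and a selective ultrafilter exists, then there is a group closed under patching whose largest relation is complete. Over any larger subfield of the reals there is no such group (Theorem \ref{fields}).

Section \ref{setup} gives definitions and the motivating example. Section \ref{results} states the main results, and section \ref{limits} shows how they depend on the welfare levels. Section \ref{related} discusses earlier work. The proofs, which use the Axiom of Choice, are in the appendix.

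\section{Setup and Motivation}\label{setup}

\subsection{Notation and Basic Definitions}

The population $X$ is countably infinite. A \emph{world} is a function $X\to\R$ with finite range, and $W_F$ is the vector space of worlds. An SWR is a reflexive and transitive relation on a set of worlds, which is $W_F$ unless we say otherwise. We write $\succ$ for its strict part, and $w\perp v$ if neither $w\succeq v$ nor $v\succeq w$.

The indicator of $S\subseteq X$ is $\one_S$. Inequalities between worlds are pointwise, and $v\lneq w$ means $v\le w$ and $v\ne w$. For a difference $f=w-v$, the sets of \emph{winners} and \emph{losers} are
\[
U_f=\{x: f(x)>0\},\qquad L_f=\{x:f(x)<0\}.
\]
We say that $f$ is \emph{supported on} $B$ if it vanishes outside $B$. A permutation $g$ acts by $gw=w\circ g^{-1}$, so that $g\one_S=\one_{gS}$.

\subsection{Invariance under a Group}

Let $G$ be a group of permutations of $X$.

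\begin{description}
\item[Axiom 1. Strong Pareto] If $v\lneq w$, then $w\succ v$.
\item[Axiom 2. $G$-Invariance] For $g\in G$, $w\succeq v$ if and only if $gw\succeq gv$.
\item[Axiom 3. Quasi-Independence] If $w\succeq v$, then $\alpha w+(1-\alpha)u\succeq \alpha v+(1-\alpha)u$ for every world $u$ and every $\alpha\in[0,1]$.
\end{description}

Permutation Invariance is the case in which $G$ contains all permutations. Invariance under a set of permutations is equivalent to invariance under the group it generates, so nothing is lost by considering only groups.

\begin{definition}[Largest]
An SWR is \emph{$G$-admissible} if it satisfies Axioms 1--3. It is \emph{largest for $G$} if it is $G$-admissible and contains, as a set of pairs, every $G$-admissible SWR.
\end{definition}

\begin{definition}[Sum Preorder]
$w\SP v$ if and only if $L_{w-v}$ is finite and $\sum_x (w(x)-v(x))\in[0,\infty]$.
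\end{definition}

This is the restriction to $W_F$ of the relation of \citet{lv}. It is $G$-admissible for every $G$. Theorem 1 of \citet{gl} says that it is largest for the group of all permutations.

\subsection{A More Decisive Largest Relation}

Let $X=\N\times\N$, and think of $\{n\}\times\N$ as the $n$th generation. Call a set \emph{persistent} if it has infinitely many members in each of infinitely many generations.

\begin{proposition}\label{example}
Let $G$ consist of the permutations $g$ such that, for all $S$, $gS$ is persistent if and only if $S$ is. There is a largest relation for $G$. It has $w\succeq v$ if and only if either $w\SP v$, or $U_{w-v}$ is persistent and $L_{w-v}$ is not.
\end{proposition}

This relation approves a sacrifice by the whole first generation for the benefit of all later ones, on which the Sum Preorder is silent. So a smaller group can give a more decisive largest relation. We now ask how far this can be taken.

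\section{Main Results}\label{results}

\subsection{Covering, Paradoxical Sets, and Patching}

Write $S\lesssim T$ if $S\subseteq g_1T\cup\dots\cup g_nT$ for some $g_1,\dots,g_n\in G$. This \emph{covering} relation is reflexive and transitive, and $S\lesssim T$ and $S'\lesssim T$ imply $S\cup S'\lesssim T$.

An injection $\phi:S\to X$ is \emph{piecewise in $G$} if $S$ has a finite partition on each cell of which $\phi$ agrees with an element of $G$. Inverses and composites of such maps are again piecewise in $G$. A nonempty set $S$ is \emph{paradoxical} if there are two injections $S\to S$, piecewise in $G$, with disjoint ranges. Such a set is infinite.

\begin{definition}[Patching]
$G$ is \emph{closed under patching} if it contains every permutation of $X$ that is piecewise in $G$.
\end{definition}

In dynamics these are called full groups. Examples are the group of all permutations, the finitely supported permutations, the permutations of $\N$ with bounded displacement, and the group of Proposition \ref{example}.

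\subsection{Arbitrary Groups}

\begin{theorem}\label{main}
Let $G$ be any group of permutations of $X$, and suppose that $\succeq$ is largest for $G$ on $W_F$.
\begin{enumerate}
\item[(a)] There are disjoint infinite sets $S,T$ and an $\varepsilon>0$ such that $c\one_S\perp\one_T$ whenever $|c-1|<\varepsilon$. In particular, $\succeq$ is incomplete even on $\{0,1\}^X$.
\item[(b)] Under any identification of $X$ with $\N$, there is a periodic world $w$ with positive average such that $w\not\succeq 0$.
\item[(c)] Every infinite subset of $X$ has a paradoxical subset.
\end{enumerate}
\end{theorem}

For the group of all permutations, Axioms 1 and 2 already contradict completeness (\citet{askell}; \citet[Proposition 1]{gl}). Part (a) also covers groups for which complete admissible relations exist. For those groups, it implies that there is no largest relation at all, since a relation containing a complete one is complete.

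\subsection{Groups Closed under Patching}

With closure under patching, the incomparability is much more severe. To describe it we need one more relation.

\begin{definition}[Covering Relation]
$w\succeq_G v$ if and only if $w\SP v$ or $U_{w-v}\not\lesssim L_{w-v}$.
\end{definition}

An SWR is \emph{Borel} if it is a Borel subset of $\R^X\times\R^X$ in the product topology.

\begin{theorem}\label{patch}
Let $G$ be closed under patching, suppose that $\succeq$ is largest for $G$ on $W_F$, and let $A\subseteq X$ be infinite.
\begin{enumerate}
\item[(a)] There are $T\subseteq A$ and disjoint infinite sets $S_0,S_1,\ldots\subseteq T$ with the following property. If $w-v$ is supported on $T$, and everyone in some $S_i$ is worse off in $w$ than in $v$, then $w\not\succeq v$.
\item[(b)] If $\succeq$ is Borel, then it equals $\succeq_G$, and there is an infinite $B\subseteq A$ such that $\succeq$ and $\SP$ agree on all pairs whose difference is supported on $B$.
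\end{enumerate}
\end{theorem}

By (a), $a\one_{S_i}\perp b\one_{S_j}$ for all $i\ne j$ and all $a,b>0$. By (b), a Borel largest relation for such a group ignores the sizes of gains and losses whenever there are infinitely many losers.

We can also say which of these groups suffice for the original characterization.

\begin{proposition}\label{sumcrit}
Let $G$ be closed under patching. The Sum Preorder is largest for $G$ on $W_F$ if and only if $X\lesssim S$ for every infinite $S\subseteq X$.
\end{proposition}

\begin{remark}
Consider the permutations of $\N$ that are increasing on each cell of some finite partition (cf.\ \citet{stoller}). They form a group closed under patching. It is a proper subgroup, since it omits any permutation that reverses arbitrarily long intervals. It meets the condition of Proposition \ref{sumcrit}, since it contains the involution that matches an infinite, coinfinite set with its complement in increasing order.
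\end{remark}

\section{Limitations of the Main Result}\label{limits}

The incomparable worlds in Theorem \ref{main}(a) can be taken to have only the values $0$ and $1$. Nevertheless, the theorem depends on the presence of irrational welfare levels elsewhere in the domain.

For a subfield $\K\subseteq\R$, let $W_\K$ be the set of worlds with values in $\K$. On this domain, Axiom 3 is imposed for $\alpha\in\K\cap[0,1]$.

Identify $X$ with $\N$ and let $[n]=\{0,\dots,n-1\}$. Given a free ultrafilter $\U$ on $\N$, define
\begin{align*}
w\succeq_\U v\quad&\text{if and only if}\quad \Big\{n:\sum_{x<n}(w(x)-v(x))\ge0\Big\}\in\U,\\
g\in G_\U\quad&\text{if and only if}\quad \{n:g[n]=[n]\}\in\U .
\end{align*}
Then $G_\U$ is a group. It is closed under patching, because a permutation patched together from permutations that preserve $[n]$ also preserves $[n]$. The relation $\succeq_\U$ is complete and $G_\U$-admissible on every $W_\K$.

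A free ultrafilter is \emph{selective} if every function $\N\to\N$ is nondecreasing on one of its members. Selective ultrafilters exist under the Continuum Hypothesis, but their existence is not provable in ZFC (see \citet{bdf}).

\begin{theorem}\label{fields}\
\begin{enumerate}
\item[(a)] If $\U$ is selective, the complete relation $\succeq_\U$ is largest for $G_\U$ on $W_\Q$. On $\{0,1\}^X$ it is the largest SWR satisfying Strong Pareto and $G_\U$-Invariance.
\item[(b)] If $\K\ne\Q$ and $G$ is closed under patching, any relation that is largest for $G$ on $W_\K$ satisfies the conclusion of Theorem \ref{patch}(a), and so is incomplete.
\end{enumerate}
\end{theorem}

Given a selective ultrafilter, then, a group closed under patching can have a complete largest relation on $W_\K$ exactly when $\K=\Q$. Adjoining $\sqrt2$ is enough to prevent it.

\section{Related Work}\label{related}

\subsection{Overtaking and Familiar Groups}

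The overtaking and catching up criteria rank $w$ above $v$ if the partial sums of $w-v$ are eventually positive. \citet{adb} and \citet[\S5.1]{gl} observe that these criteria violate Permutation Invariance. Theorem \ref{main}(b) shows that neither is contained in a largest relation on $W_F$ for any group.

Many familiar groups have no largest relation on $W_F$. Suppose that $G$ sends every periodic subset of $\N$ to a set of the same asymptotic density. This holds for the finite, fixed-step, and bounded-displacement permutations. If $w$ is periodic with positive average, every positive combination of its translates has positive Ces\`aro mean. By Lemma \ref{refute} below, a largest relation would have $w\succeq0$, contrary to Theorem \ref{main}(b).

Nor is there a largest relation for a countable group $\{g_1,g_2,\dots\}$. Choose distinct $x_1,x_2,\dots$ with $x_n\ne g_i^{\pm1}x_m$ for all $i,m<n$. The even-indexed and odd-indexed points form two infinite sets, each meeting every translate of the other in a finite set. Neither covers the other, contrary to Lemma \ref{cover} below.

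\subsection{Comparison to Other Results on Groups of Permutations}

\citet{mb} characterize the groups for which indifference to permutation is compatible with Strong Pareto, and \citet{lauwers} shows that maximal such groups involve free ultrafilters. These results concern the consistency of the axioms. Ours concern whether the permitted comparisons fit together into one relation.

\citet{pruss} studies invariant non-classical probabilities, and calls the analogue of Axiom 2 weak invariance. His Theorem 1 shows that a strongly invariant full conditional probability exists exactly when there is no paradoxical set. Theorem \ref{main}(c) points in the opposite direction: a largest SWR requires such sets everywhere.

\subsection{Sources of the Arguments}

Orders such as $\succeq_\U$ appear in \citet{fm}. The closest precedent for Theorem \ref{fields}(a) is \citet{bdf}, who compare sets by counting along a quasi-selective ultrafilter, and witness equality of size by special bijections. The two-valued case of Theorem \ref{fields}(a) combines their matching idea with the swapping argument of \citet[Proposition 2]{gl}. We include it to show where the impossibility results stop.

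The proofs borrow several classical devices. Representing incomplete preferences by cones goes back to \citet{aumann}. Lemma \ref{paradox} uses a splitting construction in the style of \citet{glimm}, and the additive-function proof of the theorem of \citet{dehn} on tiling rectangles by squares. The last step of Theorem \ref{main} uses the distinction between diffuse and atomic charges of \citet{sh}, and an equal-partition argument like that of \citet{savage}.

\section{Conclusion}

Restricting Permutation Invariance to a subgroup can make the largest Paretian, quasi-independent relation on $W_F$ more decisive. It cannot make that relation complete, and it cannot make it respect the averages of periodic streams. Incompleteness is therefore a cost of characterizing a relation as largest in this framework, whichever permutations are thought to matter.

We leave three questions open. First, for an arbitrary group with a largest relation, must there be sets $S,T$ with $c\one_S\perp\one_T$ for \emph{all} $c>0$? We have proved this only under closure under patching. Second, does the incompleteness in Theorem \ref{fields}(b) hold without that assumption? Third, can a complete largest relation on $W_\Q$ be obtained in ZFC alone?

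\begin{appendices}
\section{Proofs}

\subsection{Preliminaries}

All measures are finitely additive, and $\mu(f)$ denotes the integral of a finite-valued function. A probability on an algebra $\mathcal A$ of subsets of $B$ is \emph{diffuse} if, for every $\varepsilon>0$, $B$ has a finite partition into members of $\mathcal A$ of measure less than $\varepsilon$.

\begin{fact}[Tarski; see {\citet[Corollary 11.2]{tw}}]\label{tarski}
If a nonempty $E\subseteq X$ is not paradoxical, there is a $G$-invariant measure $\mu:2^X\to[0,\infty]$ with $\mu(E)=1$.
\end{fact}

If $G$ is transitive and $E$ is infinite, such a $\mu$ vanishes on finite sets, since all singletons have the same measure.

\begin{fact}[cf.\ \citet{katetov}]\label{three}
The points moved by an injection $\phi:S\to X$ can be divided into three sets $E$, each satisfying $\phi(E)\cap E=\emptyset$.
\end{fact}

\begin{proof}
The graph joining each moved point $x$ to $\phi(x)$ is countable and has degree at most two. Color it greedily with three colors.
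\end{proof}

\begin{fact}\label{ivt}
Let $\mu$ be a diffuse probability on an algebra $\mathcal A$ of subsets of $B$, and let $t\in(0,1)$. There are $S\subseteq B$ and sets $S_n,S_n'\in\mathcal A$ with $S_n\subseteq S\subseteq S_n'$, $\mu(S_n)\to t$, and $\mu(S_n')\to t$. If $\mathcal A=2^B$, then $\mu(S)=t$, and $B$ can be partitioned into any finite number of sets of equal measure.
\end{fact}

\begin{proof}
Start with $S_0=\emptyset$ and $S_0'=B$. Cut $S_n'\setminus S_n$ into finitely many cells of measure less than $2^{-n-1}$, and add them to $S_n$ one at a time. Let $S_{n+1}\subseteq S_{n+1}'$ be consecutive sets in this process with $\mu(S_{n+1})<t\le\mu(S_{n+1}')$. Put $S=\bigcup_n S_n$. For the last claim, apply the result repeatedly to normalized restrictions of $\mu$.
\end{proof}

The next three lemmas concern $W_\K$ for a subfield $\K\subseteq\R$. Recall that $W_F=W_\R$. Call $f\in W_\K$ \emph{refutable} if
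\[
\sum_{i=1}^n a_i\,g_if\lneq0
\]
for some $n\ge1$, some $g_i\in G$, and some positive $a_i\in\K$. Let $P$ be the set of $f\in W_\K$ that are not refutable. It is invariant under $G$ and under multiplication by nonnegative elements of $\K$. It contains every $f\ge0$ and no $f\lneq0$.

\begin{lemma}[Refutation Lemma]\label{refute}
Some $G$-admissible relation on $W_\K$ has $w\succeq v$ if and only if $w-v\in P$. There is a largest relation for $G$ if and only if $P$ is closed under addition, and it is then given by $w-v\in P$.
\end{lemma}

\begin{proof}
Suppose $w\succeq v$ in an admissible relation, and that $\sum a_ig_i(w-v)\lneq0$. We may assume $\sum a_i=1$. By Axiom 2, $g_iw\succeq g_iv$ for each $i$. Replacing one term at a time, Axiom 3 and transitivity give $\sum a_ig_iw\succeq\sum a_ig_iv$ (this is the Convex Dominance of \citet[Lemma 1]{gl}). That contradicts Axiom 1.

Conversely, let $f\in P$. Let $C$ consist of the worlds $p+\sum a_ig_if$, where $0\le p\in W_\K$, $g_i\in G$, and $0\le a_i\in\K$. This is a $G$-invariant convex cone over $\K$. It contains $f$ and all nonnegative worlds, and it contains no $h\lneq0$. So the relation $w-v\in C$ is admissible.

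The union of all admissible relations is thus the relation $w-v\in P$. By the properties of $P$ noted above, this union is admissible exactly when it is transitive, that is, when $P$ is closed under addition.
\end{proof}

In particular, $f\SP0$ implies $f\in P$.

\begin{lemma}\label{cover}
If $f$ is refutable, then $U_f\lesssim L_f$. If $P$ is closed under addition, then $\lesssim$ is complete and $G$ is transitive.
\end{lemma}

\begin{proof}
Suppose $\sum a_ig_if\le0$ with all $a_i>0$. At each point of $g_1U_f$ some term must be negative. So $g_1U_f\subseteq\bigcup_i g_iL_f$, which gives the first claim.

Suppose neither $S\lesssim T$ nor $T\lesssim S$. The same is then true of the nonempty disjoint sets $S'=S\setminus T$ and $T'=T\setminus S$. By the first claim, $\one_{S'}-2\one_{T'}$ and $\one_{T'}-2\one_{S'}$ lie in $P$. Their sum is $\lneq0$, so $P$ is not closed under addition. Finally, completeness of $\lesssim$ on singletons is transitivity of $G$.
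\end{proof}

\subsection{Proof of Theorem \ref{main}}

We prove (c), (b), and (a), in that order.

\subsubsection{First Step: Paradoxical Sets}

\begin{lemma}[Paradox Lemma]\label{paradox}
Let $\K\ne\Q$, and suppose $P$ is closed under addition. Then every infinite $A\subseteq X$ has a paradoxical subset.
\end{lemma}

\begin{proof}
Put $A_0=A$. Given an infinite $A_n$, split it into two infinite sets $Y,Z$. By Lemma \ref{cover} we may assume $Y\lesssim Z$, so $Y\cap g_{n+1}Z$ is infinite for some $g_{n+1}\in G$. Put $A_{n+1}=Z\cap g_{n+1}^{-1}Y$. Then $A_{n+1}$ and $g_{n+1}A_{n+1}$ are disjoint infinite subsets of $A_n$.

Choose $x_n\in A_n$, and define
\[
T_k=\big\{g_{k+1}^{e_{k+1}}\cdots g_n^{e_n}x_n:\ n\ge k,\ e_{k+1},\dots,e_n\in\{0,1\}\big\}\subseteq A_k .
\]
We have $T_k=\{x_k\}\cup T_{k+1}\cup g_{k+1}T_{k+1}$, and the last two sets are disjoint. So, for every $k$, the set $T=T_0$ is the union of a finite set and $2^k$ disjoint translates of $T_k$. In particular, $T$ is infinite.

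Suppose $T$ is not paradoxical. Take an invariant $\mu$ with $\mu(T)=1$, by Fact \ref{tarski}. Finite sets are null, so $\mu(T_k)=2^{-k}$ and $\mu$ is diffuse on $2^T$. Choose an irrational $t\in\K\cap(0,1)$, a set $S\subseteq T$ with $\mu(S)=t$ (Fact \ref{ivt}), and a point $x\in T$. Put
\[
f_1=\one_S-t\one_T-\one_{\{x\}},\qquad f_2=t\one_T-\one_S .
\]
We show that both lie in $P$. Since $f_1+f_2\lneq0$, this is a contradiction.

Let $\theta:\R\to\R$ be $\Q$-linear with $\theta(1)=0$ and $\theta(t)=1$. On sets of finite $\mu$-measure, $\nu(E)=\theta(\mu(E))$ is a real-valued, finitely additive, $G$-invariant set function that vanishes on $\mu$-null sets. For worlds supported on such sets, its integral $\nu(f)=\sum_{c\ne0}c\,\nu(f^{-1}(c))$ is linear and $G$-invariant. We have
\[
\mu(f_1)=\mu(f_2)=0,\qquad \nu(f_1)=1,\qquad\nu(f_2)=-1 .
\]
Suppose $h=\sum_i a_ig_if_j\le0$ with all $a_i>0$. Since $\mu(h)=0$, $h$ is supported on a $\mu$-null set, and so $\nu(h)=0$. But $\nu(h)=\nu(f_j)\sum_ia_i\ne0$. So neither $f_j$ is refutable.
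\end{proof}

With $\K=\R$, this proves (c).

\subsubsection{Second Step: The Exchange Rate Lemma}

In the rest of the proof of Theorem \ref{main}, $\K=\R$ and $P$ is closed under addition. The last argument used an invariant measure. We now need one that applies without invariance.

\begin{lemma}\label{open}
Let $f,h$ be integer-valued worlds and let $t$ be transcendental. If $f+th$ is refutable, then $f+sh$ is refutable for all $s$ in a neighborhood of $t$.
\end{lemma}

\begin{proof}
Fix $g_1,\dots,g_n$ that occur in a refutation of $f+th$. As $x$ varies, the integer vector $\big((g_if)(x),(g_ih)(x)\big)_{i\le n}$ takes finitely many values. So the statement
\[
\text{there are }a_1,\dots,a_n>0\text{ such that }\sum_i a_ig_i(f+sh)\lneq0
\]
is a first-order condition on $s$ in the ordered field $\R$, with integer coefficients. By quantifier elimination (\citet{tarski}), it is equivalent to a Boolean combination of finitely many conditions $q(s)>0$, with each $q$ an integer polynomial. No nonzero integer polynomial vanishes at $t$. Hence the truth value of the statement is constant near $t$.
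\end{proof}

\begin{lemma}[Exchange Rate Lemma]\label{rate}
Let $\mu$ be a diffuse probability on an algebra $\mathcal A$ of subsets of an infinite set $B\subseteq X$. Some linear combination $f$ of indicators of members of $\mathcal A$ has $\mu(f)>0$ and $f\notin P$.
\end{lemma}

\begin{proof}
Suppose not. Fix a transcendental $t\in(0,1)$ and a point $x\in B$, and take $S,S_n,S_n'$ from Fact \ref{ivt}.

If $s<t$, choose $n$ and $\delta>0$ with $s+\delta<\mu(S_n)$. Then
\[
\one_S-\one_{\{x\}}-s\one_B=\big(\one_{S_n}-(s+\delta)\one_B\big)+\big(\delta\one_B+\one_{S\setminus S_n}-\one_{\{x\}}\big).
\]
The first summand is in $P$ by our supposition, and the second is $\SP0$. So the left side is in $P$.

If $s>t$, choose $n$ with $\mu(S_n')<s$. Then
\[
s\one_B-\one_S=(s\one_B-\one_{S_n'})+\one_{S_n'\setminus S}\in P .
\]
By Lemma \ref{open}, both $\one_S-\one_{\{x\}}-t\one_B$ and $t\one_B-\one_S$ lie in $P$. Their sum is $-\one_{\{x\}}$, a contradiction.
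\end{proof}

Density is a diffuse probability on the algebra of periodic subsets of $\N$. Applying Lemma \ref{rate} to it proves (b).

\subsubsection{Third Step: Two Incomparable Worlds}

By (c) there is a paradoxical set $D$. Let $H$ be the group generated by the finitely many elements of $G$ used in its two injections, and let $Y$ be the $H$-orbit of a point of $D$. The injections send $D\cap Y$ into itself with disjoint ranges, so $Y$ is infinite. Thus the finitely generated group $H$ acts transitively on an infinite set $Y$.

Let $V$ be the space of worlds supported on $Y$. For $f\in V$, put
\[
u(f)=\inf\{s\in\R: s\one_Y-f\in P\}.
\]
Then $\min_Yf\le u(f)\le\max_Yf$, and $u$ is sublinear because $P$ is a convex cone. Let $\M$ be the set of linear functionals on $V$ dominated by $u$. By the Hahn--Banach theorem, $\M$ is nonempty and $u(f)=\max_{\mu\in\M}\mu(f)$. Every $\mu\in\M$ satisfies $\min_Yf\le\mu(f)\le\max_Yf$, and so is a probability on $2^Y$. We record four properties.
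\begin{enumerate}
\item[(i)] If $f\in P\cap V$, then $\mu(f)\ge0$ for all $\mu\in\M$, since $u(-f)\le0$.
\item[(ii)] If $f\in V$ and $\mu(f)>0$ for all $\mu\in\M$, then $f\in P$. For $u(-f)<0$, so $f-\delta\one_Y\in P$ for some $\delta>0$.
\item[(iii)] Members of $\M$ vanish on each finite $F\subseteq Y$, since $\delta\one_Y-\one_F\SP0$ for all $\delta>0$.
\item[(iv)] If $\mu\in\M$ and $h\in H$, then $E\mapsto\mu(h^{-1}E)$ is in $\M$, since $u$ is $H$-invariant.
\end{enumerate}

We claim that there are $\mu,\nu\in\M$ and $S,T\subseteq Y$ such that
\begin{equation}\label{disagree}
\mu(S)>\mu(T)\quad\text{and}\quad\nu(S)<\nu(T).
\end{equation}
Fix any $\mu\in\M$.

\emph{Case 1: $\mu$ is diffuse.} By (ii) and Lemma \ref{rate}, $\M$ contains some $\nu\ne\mu$. Choose a set $T$ and positive integers $k,n$ with $\mu(T)<k/n<\nu(T)$. Partition $Y$ into $n$ cells of $\mu$-measure $1/n$. Let $S$ be the union of $k$ cells of least $\nu$-measure. Then $\mu(S)=k/n\ge\nu(S)$, and \eqref{disagree} holds.

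\emph{Case 2: $\mu$ is not diffuse.} Define the \emph{$\mu$-mass} of an ultrafilter $p$ on $Y$ to be $\inf_{E\in p}\mu(E)$. For some $\eta>0$, $Y$ is not a finite union of sets of measure less than $\eta$. The complements of those sets therefore lie in a single ultrafilter, whose mass is at least $\eta$. Finitely many distinct ultrafilters contain pairwise disjoint sets, so their masses sum to at most $1$. It follows that there is a greatest mass $m>0$, and that the set $Z$ of ultrafilters with mass $m$ is finite.

We show that $hZ\ne Z$ for some $h\in H$. Otherwise the stabilizer $H_0$ of some $p\in Z$ has finite index in $H$, and so is finitely generated, by Schreier's lemma. The fixed-point set in $Y$ of each $h\in H_0$ belongs to $p$. If it did not, Fact \ref{three} would give $E\in p$ disjoint from $hE$, whereas $hE\in hp=p$. So the finitely many generators of $H_0$ have a common fixed point in $Y$. The $H$-orbit of that point is finite. But this orbit is $Y$, a contradiction.

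Fix $h$ with $hZ\ne Z$, and let $\nu(E)=\mu(h^{-1}E)$. By (iv), $\nu\in\M$. The greatest $\nu$-mass is $m$, and it is attained exactly on $hZ$. Since $|hZ|=|Z|$, there are $p\in Z\setminus hZ$ and $q\in hZ\setminus Z$. Choose $S\in p$ with $\nu(S)<m$, and $T\in q$ with $\mu(T)<m$. Since $\mu(S)\ge m$ and $\nu(T)\ge m$, \eqref{disagree} holds.

This proves the claim. Removing $S\cap T$ from both sets preserves \eqref{disagree}, so we may take them to be disjoint. By (iii), both are infinite. For $c$ close enough to $1$, the world $f=c\one_S-\one_T$ has $\nu(f)<0<\mu(f)$. By (i), neither $f$ nor $-f$ lies in $P$. This proves (a). \qed

\subsection{Proof of Theorem \ref{patch}}

\begin{lemma}[Veto Lemma]\label{veto}
Let $G$ be closed under patching and let $f\in W_\K$. If $U_f\lesssim L$ for some paradoxical $L\subseteq L_f$, then $f$ is refutable.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $f\le-\delta$ on $L$, and $n\ge1$ with $n\delta>\max f$. Divide $U_f$ into disjoint sets $U_1,\dots,U_m$ such that $g_jU_j\subseteq L$ for suitable $g_j\in G$. By composing the two injections that make $L$ paradoxical, we obtain $nm$ injections $\psi_{ij}:L\to L$, piecewise in $G$, with disjoint ranges. Let $\phi_i$ equal $\psi_{ij}g_j$ on $U_j$. Then $\phi_1,\dots,\phi_n:U_f\to L$ are injections, piecewise in $G$, with disjoint ranges.

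Let $\pi$ have the cycles $(x\ \phi_1x\ \cdots\ \phi_nx)$ for $x\in U_f$, and fix all other points. It is piecewise in $G$, so $\pi\in G$. On each of these cycles, $\sum_{k=0}^n\pi^kf$ is at most $\max f-n\delta<0$. Elsewhere it equals $(n+1)f$, which is nonpositive there. So it is nonpositive everywhere and negative on $L$.
\end{proof}

\begin{proof}[Proof of part (a)]
By Lemma \ref{paradox}, $A$ has a paradoxical subset $T$, with injections $\phi,\psi$. Put $\rho_i=\phi^i\psi$ and $S_i=\rho_i(T)$. These sets are disjoint, because $\phi(T)\cap\psi(T)=\emptyset$ and $\phi$ is injective. Each $S_i$ is paradoxical, by the injections $\rho_i\phi\rho_i^{-1}$ and $\rho_i\psi\rho_i^{-1}$, and $T\lesssim S_i$. If $f=w-v$ is supported on $T$ and $S_i\subseteq L_f$, then $f$ is refutable by Lemma \ref{veto}. So $w\not\succeq v$.
\end{proof}

\begin{lemma}\label{formula}
Suppose that $G$ is closed under patching, that $\lesssim$ is complete, and that every infinite set is paradoxical. Then $\succeq_G$ is largest for $G$ on $W_F$, and it agrees with $\SP$ whenever there are finitely many losers.
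\end{lemma}

\begin{proof}
If $f\succeq_G0$, then $f\in P$ by Lemmas \ref{refute} and \ref{cover}. We prove the converse in two cases.

Suppose $L_f$ is finite and $f\not\SP0$. Then $f$ has finite support and negative sum. Since $G$ is transitive and closed under patching, it contains a permutation that cycles the support of $f$ and fixes all other points. Summing over its powers refutes $f$. Thus, when $L_f$ is finite, $f\in P$, $f\SP0$, and $f\succeq_G0$ are equivalent.

Suppose $L_f$ is infinite and $f\in P$. Then $U_f\not\lesssim L_f$ by Lemma \ref{veto}, so $f\succeq_G0$.

It remains to show that $P$ is closed under addition. Let $f,h\in P$, and assume without loss of generality that $L_h\lesssim L_f$. If $L_f$ is finite, so is $L_h$, and then $f+h\SP0$. If $L_f$ is infinite, then $U_f\not\lesssim L_f$. Now
\[
U_f\subseteq U_{f+h}\cup L_h\quad\text{and}\quad L_{f+h}\subseteq L_f\cup L_h\lesssim L_f .
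\]
So $U_{f+h}\lesssim L_{f+h}$ would give $U_f\lesssim L_f$. Hence $U_{f+h}\not\lesssim L_{f+h}$, and $f+h\in P$.
\end{proof}

Part (b) uses two results of descriptive set theory. By the topological zero--one law, a Borel function $2^\N\to\R$ that is unaffected by finite changes in its argument is constant on a comeager set (see \citet[Theorem 8.47]{kechris}). And a complete Borel preorder on a standard Borel space has no strictly monotone sequence of length $\omega_1$ (\citet{hms}).

\begin{proof}[Proof of part (b)]
By Lemma \ref{cover}, $\lesssim$ is complete and $G$ is transitive. Suppose that some infinite $E$ is not paradoxical, and take an invariant $\mu$ with $\mu(E)=1$. Let $f$ be supported on $E$. If $\mu(f)>0$, then every positive combination of translates of $f$ has positive integral, so $f\in P$. If $\mu(f)<0$, then $-f-\delta\one_E\in P$ for small $\delta>0$, so $f\notin P$. Hence, for $S\subseteq E$,
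\[
\mu(S)=\sup\{q\in\Q:\one_S\succeq q\one_E\}.
\]
This function of $S$ is Borel and unaffected by finite changes. So it has a constant value $c$ on a comeager subset of $2^E$. For $k=2,3$, the map that sends a partition in $k^E$ to a given one of its cells is continuous and open, so preimages of comeager sets are comeager. There is therefore a partition of $E$ into $k$ cells of measure $c$. This gives $2c=1=3c$, which is impossible. So every infinite set is paradoxical, and $\succeq$ equals $\succeq_G$ by Lemma \ref{formula}.

For infinite $S,T$, it follows that $S\lesssim T$ if and only if $\one_{S\setminus T}\not\succeq\one_T$. So $\lesssim$ is a complete Borel preorder on the infinite subsets of $X$.

Suppose that every infinite $B\subseteq A$ had an infinite subset $S$ with $B\not\lesssim S$. Construct infinite sets $B_\alpha\subseteq A$ for $\alpha<\omega_1$, decreasing modulo finite sets, as follows. At stage $\alpha$, diagonalize to find an infinite $B\subseteq A$ with $B\setminus B_\beta$ finite for all $\beta<\alpha$. Choose an infinite $B_\alpha\subseteq B$ with $B\not\lesssim B_\alpha$. Since $G$ is transitive, $B\lesssim B_\beta$ for all $\beta<\alpha$. So the sequence is strictly decreasing under $\lesssim$, which is impossible.

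Thus some infinite $B\subseteq A$ has $B\lesssim S$ for all infinite $S\subseteq B$. Let $f$ be supported on $B$. If $L_f$ is infinite, then $U_f\lesssim L_f$, so neither $f\succeq_G0$ nor $f\SP0$. If $L_f$ is finite, the two relations agree by Lemma \ref{formula}.
\end{proof}

\subsection{Proof of Proposition \ref{example}}

\begin{proof}
A finite union is persistent if and only if one of its terms is. So $G$ is closed under patching.

Call an injection $\phi:R\to X$ \emph{faithful} if, for all $E\subseteq R$, $\phi(E)$ is persistent exactly when $E$ is. A faithful injection is piecewise in $G$. Indeed, for each of the three sets $E$ of Fact \ref{three}, the involution that exchanges $x$ with $\phi(x)$ for $x\in E$, and fixes all other points, belongs to $G$.

If $S$ is persistent, there is a faithful injection $X\to S$: send the $n$th generation into the $n$th infinite intersection of $S$ with a generation. If $R$ is not persistent and $S$ is infinite, there is a faithful injection $R\to S$: take any injection into an infinite, non-persistent subset of $S$.

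Every infinite set splits into two infinite sets, both persistent if the original is. So every infinite set is paradoxical. For infinite $S$, we have $R\not\lesssim S$ exactly when $R$ is persistent and $S$ is not. Nonempty finite sets cover one another. So $\lesssim$ is complete, and Lemma \ref{formula} gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{sumcrit}}

\begin{proof}
If $\SP$ is largest and $S$ is infinite, then $\one_{X\setminus S}-\one_S$ is refutable. By Lemma \ref{cover}, $X\setminus S\lesssim S$, and so $X\lesssim S$.

Conversely, suppose $X\lesssim S$ for all infinite $S$. The only infinite invariant set is then $X$. Since an orbit or its complement is infinite, $G$ is transitive. It follows that $\lesssim$ is complete.

Suppose an infinite $E$ had measure $1$ under an invariant $\mu$. By repeatedly splitting into two infinite sets and keeping the lighter, we find decreasing infinite $E_n\subseteq E$ with $\mu(E_n)\le2^{-n}$. Take an infinite $S$ with every $S\setminus E_n$ finite. Then $\mu(S)=0$, contradicting $E\lesssim S$. By Fact \ref{tarski}, every infinite set is paradoxical.

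By Lemma \ref{formula}, $\succeq_G$ is largest. It equals $\SP$, since $U_f\lesssim L_f$ whenever $L_f$ is infinite.
\end{proof}

\subsection{Proof of Theorem \ref{fields}}

\begin{proof}[Proof of part (a)]
Let $w,v\in W_\Q$ with $w\not\succeq_\U v$. By Lemma \ref{refute}, it suffices to refute $f=w-v$. After rescaling, $f$ is integer-valued, with $|f|\le M$ for an integer $M\ge1$.

Put $s_n=\sum_{x<n}f(x)$. Then $\{n:s_n<0\}\in\U$. Applying selectivity to $n\mapsto\max(-s_n,0)$, we find $\{n_1<n_2<\cdots\}\in\U$ with
\[
0>s_{n_1}\ge s_{n_2}\ge\cdots .
\]
Put $n_0=0$. The sum of $f$ is nonpositive on each block $[n_{j-1},n_j)$, and negative on the first block.

We divide each block into cells of size at most $2M^3$, each with nonpositive sum. Suppose the unassigned part of the block contains $M$ people with a common value $a>0$, and $M$ people with a common value $-b<0$. Form a cell from $b$ of the former and $a$ of the latter; its sum is zero. Repeat this for as long as possible.

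When the process stops, either fewer than $M^2$ winners or fewer than $M^2$ losers remain. The remaining sum is nonpositive, so in either case the remaining gains total at most $M^3$. In particular, at most $M^3$ winners remain. Put them in one cell together with $M^3$ of the remaining losers, or with all of them if there are fewer. This cell has nonpositive sum. Make everyone else a singleton cell.

Let $\pi$ cycle each cell. It preserves every $[n_j]$, so $\pi\in G_\U$. With $r=(2M^3)!$, the world $\frac1r\sum_{k<r}\pi^kf$ equals the average of $f$ on each cell. It is nonpositive everywhere, and negative on some cell of the first block. So $f$ is refutable.

For the two-valued claim, let $w,v\in\{0,1\}^X$ with $w\not\succeq_\U v$, and form blocks for $f=w-v$ as above. Match each winner with a different loser in the same block. Some loser is left unmatched. The involution $\pi$ that exchanges matched pairs is in $G_\U$, and $\pi w\lneq v$. Hence also $w\lneq\pi v$. If an SWR satisfying Axioms 1 and 2 had $w\succeq v$, we would get
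\[
v\succ\pi w\succeq\pi v\succ w\succeq v,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
The proof of Theorem \ref{patch}(a) used only Lemmas \ref{refute}, \ref{paradox}, and \ref{veto}. Each was proved for $W_\K$ whenever $\K\ne\Q$. So the same conclusion holds on $W_\K$, and in particular $\one_{S_0}\perp\one_{S_1}$.
\end{proof}

\end{appendices}

\end{document}
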